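# The worst-case complexity of a sufficient descent PRP conjugate gradient method on smooth convex functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Gao and Wu proposed a PRP-type conjugate gradient method, with a real parameter $r$ and an Armijo-type line search, for the convex second phase of impulse noise removal. We study its worst case on convex functions that have a minimizer and an $L$-Lipschitz gradient. Fix $r\ge0$ and arbitrary line search parameters. For every $q>0$ we construct such a function on $\ell^2$, with $L$ depending on $q$, on which the iterates tend to infinity and the error after $k$ iterations is at least a constant times $k^{-q}$. In $\mathbb R^n$ the error is at most $C_nR^2/k$, where $R$ is the initial distance to the minimizers. For every sufficiently large fixed $L$, the best constant is triply exponential: $C_n=\exp\big(2^{2^{n+O(\log\log n)}}\big)$. Steepest descent with the same line search has a constant independent of $n$, and a simple restart test restores this property. The lower bounds concern general convex functions, not the imaging functional itself.

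**KEYWORDS:** conjugate gradient method, sufficient descent condition, Armijo-type line search, convex optimization, worst-case complexity

**MSC2020:** 65K05 90C25 90C60

## INTRODUCTION

The two-phase method for impulse noise [1] first detects the corrupted pixels and then restores them by minimizing an edge-preserving functional. In its smooth form this functional is convex and has very many variables. Conjugate gradient (CG) methods of Polak–Ribière–Polyak (PRP) type [2, 3] are a common choice for it.

Cheng [4] modified the PRP direction by a Gram–Schmidt step, so that it is a sufficient descent direction for any line search. Liu et al [5] used a modified PRP coefficient with a parameter $r\ge0$. Gao and Wu [6] combined the two ideas, allowed any real $r$, and proved $\liminf\|g_k\|=0$ under an Armijo-type line search. Their experiments favoured $r=0$, and they left the improvement of efficiency for future work.

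Such methods are meant to improve on steepest descent. A basic question is therefore whether they keep its guarantee on smooth convex functions: an error $O(R^2/k)$ with a constant independent of the dimension.

The available results do not settle this. The bounds for restarted CG methods in [7, 8] concern the gradient norm. The usual $O(1/k)$ bound for gradient-related directions assumes a bounded initial level set and depends on its size; see [9, Theorem 3.20]. On strongly convex functions, variants with exact searches need not be accelerated [10, 11], but they still converge linearly. Bolte and Pauwels [12] showed that the iterates of steepest descent with exact line search can fail to converge, although the function values in their example converge at the usual rate.

In this paper we answer the question for the method of [6] with $r\ge0$, which includes Cheng's direction. The line search parameters are arbitrary.

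- There is no dimension-free rate with an exponent independent of $L$. For every $q>0$, the error can stay above a multiple of $k^{-q}$ (Theorem 2). For each fixed $L$, some positive exponent does hold (Theorem 1).
- In $\mathbb R^n$ the rate is $O(R^2/k)$. For large fixed $L$, its best constant is triply exponential in $n$ (Theorems 1 and 4).
- With four extra variables, the method can be made to follow any polygon that satisfies a uniform angle condition and a supporting half-space condition. The required $L$ depends on the angle, but not otherwise on the polygon or the dimension (Theorem 3).

The lower bounds come from one mechanism. In a narrow valley, a small periodic oscillation across the valley can preserve, and even amplify, a component of the search direction that is orthogonal to all the gradients.

Prescribing the iterates before the function goes back to Powell [13], and we use the interpolation theorem of [14, 15]. Goujaud et al [16] combined interpolation with cycles to study the heavy-ball method. Our finite-dimensional upper bound uses support functions of the future iterates, as Manselli and Pucci [17] did for steepest descent curves. Their argument gives path length $2^{O(n\log n)}R$ for gradient descent [18].

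## ALGORITHM

Let $H$ be a real Hilbert space with inner product $u\cdot v$. We consider $\min_{x\in H}f(x)$ and write
$$g_k=\nabla f(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_{k-1}=g_k-g_{k-1}.$$

**Algorithm 1** (Gao and Wu [6])

**Step 0.** Choose $x_0$, $r\in\mathbb R$, $\rho\in(0,1)$ and $\sigma,\tau>0$. Set $k=0$.

**Step 1.** If $g_k=0$, stop.

**Step 2.** Set $d_0=-g_0$ and, for $k\ge1$,
$$d_k=-g_k+\beta_k\Big(d_{k-1}-\frac{g_k\cdot d_{k-1}}{\|g_k\|^2}g_k\Big),\qquad
\beta_k=\frac{g_k\cdot y_{k-1}}{\|g_{k-1}\|^2}-r\frac{\|y_{k-1}\|^2\,g_k\cdot d_{k-1}}{\|g_{k-1}\|^4}.\tag{1}$$

**Step 3.** Let $\alpha_k$ be the first of the numbers $\rho^i\min\{\tau\|g_k\|^2/\|d_k\|^2,1\}$, $i=0,1,\dots$, such that
$$f(x_k+\alpha_kd_k)\le f(x_k)-\sigma\alpha_k^2\|d_k\|^2.\tag{2}$$

**Step 4.** Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and go to Step 1.

In (2) we have removed a stray minus sign printed in [6]. Formula (1) gives $g_k\cdot d_k=-\|g_k\|^2$, and hence $\|d_k\|\ge\|g_k\|$. The parameters $r,\rho,\sigma,\tau$ are fixed throughout, and constants may depend on them.

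## GLOBAL CONVERGENCE ANALYSIS

**Assumption 1** The function $f$ is convex on $H$, has an $L$-Lipschitz gradient, and attains its minimum.

Let $x^*$ be the minimizer nearest to $x_0$. Put $R=\|x_0-x^*\|$ and $\Delta_k=f(x_k)-f(x^*)$. In this section $r$ is any real number. Define
$$\kappa=1+L\tau+|r|L^2\tau^2,\qquad b=\kappa^{-1}\min\Big\{1,\tau,\frac{\rho}{\sigma+L/2}\Big\},\qquad c=\sigma b.$$
The first estimate below is essentially [6, Lemma 1].

**Lemma 1** *Under Assumption 1, $\|d_k\|\le\kappa\|g_k\|$, $\|s_k\|\ge b\|g_k\|$, and*
$$\Delta_k-\Delta_{k+1}\ge c\|g_k\|\|s_k\|\ge cb\|g_k\|^2.\tag{3}$$

*Proof:* Step 3 gives $\|y_{k-1}\|\|d_{k-1}\|\le L\tau\|g_{k-1}\|^2$. Hence $|\beta_k|\|d_{k-1}\|\le(\kappa-1)\|g_k\|$, which proves the first estimate. Every trial step with $(\sigma+L/2)\alpha\|d_k\|^2\le\|g_k\|^2$ satisfies (2). Thus $\alpha_k\ge\kappa b\|g_k\|^2/\|d_k\|^2$, which proves the second. Now (2) gives (3). □

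**Lemma 2** *Let $v_0,\dots,v_N$ lie in the unit ball of $\mathbb R^n$, and let $S\ge\max\{2,\sum\|v_{k+1}-v_k\|\}$. Then*
$$\sum_{k<N}\operatorname{dist}\big(v_k,\operatorname{conv}\{v_j:j>k\}\big)\le32n^{5/2}S\,(2/S)^{2^{1-n}}.$$

*Proof:* For a nonempty compact set $Q\subset[-1,1]^n$, put
$$F_k^Q(x)=\max_{\xi\in Q}\Big(\xi\cdot x-\max_{j\ge k}\xi\cdot v_j\Big),\qquad A(Q)=\sum_{k<N}\big(F^Q_{k+1}-F^Q_k\big)(v_k).$$
The functions $F_k^Q$ increase with $k$, so $A(Q\cup Q')\le A(Q)+A(Q')$. Also $F_k^Q(v_k)\le0$ and $F^Q_N(v_N)=0$. By separation, the sum in the lemma is at most the sum of $A(Q)$ over the $2n$ facets of the cube.

An *$m$-box* is a subset of the cube obtained by fixing $n-m$ coordinates. Put $\ell=\sqrt n\,S$, which bounds the $\ell_1$ length of the sequence. It suffices to show that every $m$-box satisfies
$$A(Q)\le16\max\{m,1\}\,\ell t,\qquad t=(2/S)^{2^{-m}}.$$
For $m=0$ the sum telescopes and is at most $2\sqrt n=\ell t$. For $m\ge1$, summation by parts gives $A(Q)\le\ell+2\sqrt n\le2\ell$, so we may assume $8mt<1$.

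Let $M=\lceil1/(4mt)\rceil$. Divide each free coordinate of $Q$ into $M$ equal intervals. Let $\Sigma$ be the union of the $m(M+1)$ boxes of dimension $m-1$ at the grid values.

Fix $k$ and $x$. Take a maximizer $\xi$ over $Q$ and a maximizer $\xi'$ over $\Sigma$ in the definition of $F_k$. By concavity, the first point of $\Sigma$ on the segment from $\xi$ to $\xi'$ is also a maximizer over $\Sigma$. It lies within $2/M$ of $\xi$ in the maximum norm. Maximizers are subgradients, so the nonnegative function $F_k^Q-F_k^\Sigma$ is $(2/M)$-Lipschitz for the $\ell_1$ norm.

Summation by parts now gives $A(Q)\le A(\Sigma)+2\ell/M$. Since $M+1\le1/(2mt)$, induction yields
$$A(Q)\le m(M+1)\cdot16m\ell t^2+8m\ell t\le16m\ell t.\qquad\square$$

**Theorem 1** *Let Assumption 1 hold and $k\ge1$.*

(i) *In every Hilbert space, $\Delta_k\le LR^2(2bLk)^{-c/(c+2)}$.*

(ii) *In $\mathbb R^n$, $\displaystyle\Delta_k\le\frac{R^2}{cbk}\exp\big(4(32n^{5/2}/c)^{2^{n-1}}\big)$.*

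*Proof:* Translate so that $x^*=0$. Convexity gives $\Delta_k\le\|g_k\|\|x_k\|$.

(i) Let $R_k=R+\sum_{j<k}\|s_j\|\ge\|x_k\|$. By (3),
$$\Delta_{k+1}\le\Delta_k(1-c\|s_k\|/R_k)\le\Delta_k(R_k/R_{k+1})^c.$$
With $\delta_k=\Delta_k/(LR^2)\le1$, this gives $R_k\le R\delta_k^{-1/c}$. Then (3) gives $\delta_{k+1}\le\delta_k-cbL\delta_k^{2+2/c}$. Hence $\delta_k^{-(1+2/c)}$ increases by at least $2bL$ in each iteration.

(ii) Let $\varrho_k=\max_{j\le k}\|x_j\|$, $v_k=x_k/\varrho_k$ and $S=\sum_{k<N}\|s_k\|/\varrho_k$. The point $v_{k+1}$ is the projection of $x_{k+1}/\varrho_k$ onto the unit ball, so $\|v_{k+1}-v_k\|\le\|s_k\|/\varrho_k$.

For $j>k$, the point $\varrho_kv_j$ lies on $[0,x_j]$, and therefore in the convex set $\{f\le f(x_{k+1})\}$. By convexity and (3), this set has distance at least $c\|s_k\|$ from $x_k$. The sum in Lemma 2 is thus at least $cS$. It follows that
$$S\le S_n:=2(32n^{5/2}/c)^{2^{n-1}},\qquad\varrho_N\le Re^{S_n}.$$
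By (3), $1/\Delta_k$ increases by at least $cb/(Re^{S_n})^2$ in each iteration. □

For comparison, a restart test removes the dependence on the dimension. The proof is a form of the inertial argument of Alvarez and Attouch [19]. Write (1) as $d_k=-\theta_kg_k+\beta_kd_{k-1}$.

**Proposition 1** *Let Assumption 1 hold. Suppose that $d_k$ is replaced by $-g_k$ at least whenever $\beta_k\notin[0,1/2]$ or $\theta_k<1/2$. Then $\Delta_k\le CR^2/k$, with $C$ depending only on $L,r,\rho,\sigma,\tau$. This includes steepest descent with Step 3.*

*Proof:* Lemma 1 remains valid. Let $E_0=0$ and $E_k=(E_{k-1}+\|d_{k-1}\|^2)/2$. Induction gives $d_k\cdot(x_k-x^*)\le E_k-\Delta_k/2$, and $\sum E_k\le\sum\|d_k\|^2\le\kappa^2\Delta_0/(cb)$. Expanding $\|x_{k+1}-x^*\|^2$ and summing, we obtain
$$\sum\alpha_k\Delta_k\le R^2+3\kappa^2\Delta_0/(cb).$$
Finally, $\alpha_k\ge b/\kappa$, $\Delta_0\le LR^2$, and $\Delta_k$ is decreasing. □

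## WORST-CASE PERFORMANCE

From now on $r\ge0$, and Algorithm 1 is used without modification.

### Prescribing the iterates

For a family of data $(x_k,g_k,f_k)$, put
$$D_{ij}=f_i-f_j-g_j\cdot(x_i-x_j).$$

**Lemma 3** ([14, 15]) *If $D_{ij}\ge\|g_i-g_j\|^2/(2L)$ for all $i,j$, then there is a convex function $f$ on $H$ with $L$-Lipschitz gradient such that $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$.*

*Proof:* The function $h(v)=\sup_j\{x_j\cdot v-f_j+\|v-g_j\|^2/(2L)\}$ is lower semicontinuous and $1/L$-strongly convex. At $v=g_i$ the supremum is attained for $j=i$, so $x_i\in\partial h(g_i)$. Take for $f$ the conjugate of $h$. □

A *state* is a pair $(g,V)$ with $g\cdot V<0$. It represents the gradient $g$ and the direction $d=-\|g\|^2V/(g\cdot V)$. Rule (1) takes a state $(g,V)$ to a state $(g',V')$ provided that $V'-V\in\mathbb Rg'$ and
$$g'\cdot(g'-g)+r\|g'-g\|^2\,\frac{g'\cdot V}{g\cdot V}=\|g'\|^2\,\frac{g\cdot V}{g'\cdot V'}.\tag{4}$$
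Indeed, the left side is $\beta\|g\|^2$, and (4) equates the components orthogonal to $g'$.

Let $\alpha_*$ and $\tau_*$ be the first terms smaller than $1/\sigma$ in the sequences $(\rho^i\min\{\tau,1\})$ and $(\rho^i\tau)$, respectively. Fix $\chi\in(0,1/2]$ with $\sigma\alpha_*,\sigma\tau_*\le1-\chi$. We prescribe the steps
$$s=-\alpha_*g\quad\text{if }d=-g,\qquad s=-\tau_*\frac{g\cdot V}{\|V\|^2}V\quad\text{if }\|d\|^2>\tau\|g\|^2.\tag{5}$$
For any convex interpolant, Step 3 returns exactly this step if
$$0<D_{k+1,k}\le\chi|g_k\cdot s_k|.\tag{6}$$
The upper bound implies (2). Every earlier trial step has $\sigma\alpha\|d\|^2\ge\|g\|^2$ and is rejected, because $f$ lies strictly above its tangent there.

These rules are preserved by translations. They are also preserved by *scaling by $a>0$*, which multiplies $x_k,g_k$ by $a$ and $f_k$ by $a^2$.

### An oscillation across a valley

The next lemma describes the oscillation. The numbers $\vartheta_j$ act as friction along the valley, and their sum is zero.

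**Lemma 4** *There are a Euclidean space $Z$ of dimension at most four and $p$-periodic sequences $z_j,\gamma_j\in Z$, $\vartheta_j,\psi_j\in\mathbb R$, with $\gamma_j\ne0$ and $\|\gamma_0\|=1$, such that:*

(a) *$z_{j+1}-2z_j+z_{j-1}=-\vartheta_j\gamma_j$ and $\sum_{j=1}^p\vartheta_j=0$;*

(b) *$\psi_i>\psi_j+\gamma_j\cdot(z_i-z_j)$ for $i\not\equiv j\pmod p$;*

(c) *$\Phi_j:=r\|\gamma_j-\gamma_{j-1}\|^2-\gamma_j\cdot\gamma_{j-1}=0$;*

(d) *with $\gamma_p=\gamma_0$ fixed, the map*
$$(\gamma_1,\dots,\gamma_{p-1},\vartheta_1,\dots,\vartheta_p)\mapsto\Big(\Phi_1,\dots,\Phi_p,\sum\vartheta_j\gamma_j,\sum\vartheta_j\Big)$$
*has surjective derivative at these data.*

*Proof:* **Case $r=0$.** Let $p=5$, and let $u_j$, $j\in\mathbb Z/5$, be orthonormal. Put
$$F_j=(u_{j+1}-u_{j-1})/\sqrt2,\qquad z_j=(3F_j+F_{j-1}+F_{j+1})/5,$$
and let $Z$ be the span of the $F_j$. Then $F_j\cdot F_{j+1}=0$ and $z_{j+1}-2z_j+z_{j-1}=-F_j$. Moreover, $F_j\cdot(z_i-z_j)$ equals $-1/2$ for $i=j\pm1$ and $-1$ for $i=j\pm2$. Properties (a)–(c) therefore hold with
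$$(\gamma_1,\vartheta_1,\psi_1)=(-F_1/4,\,-4,\,-3/8),\qquad(\gamma_j,\vartheta_j,\psi_j)=(F_j,1,0)\quad(j\ne1).$$

**Case $r>0$.** Let $Z=\mathbb R\times\mathbb R^2$ and $z_j=(\zeta_j,0)$. Starting at $\zeta_0=-1$, go to $0$ in $2N$ equal steps, then to $1$ in $N$ equal steps, and back to $-1$ in $4N+1$ equal steps. The points of one period are distinct. Call $-1,0,1$ the corners, and denote the three step lengths by $l_1,l_2,l_3$.

Let $h$ be linear on $[-1,0]$ and on $[0,1]$, with $h(\pm1)=\pm1$ and
$$h(0)=\frac{l_2-l_1}{l_1+l_2+2l_3}.$$
Then $h$ is strictly increasing, and $h(0)\to1/5$ as $N\to\infty$. Put $h_j=h(\zeta_j)$, $\psi_j=\int_0^{\zeta_j}h$ and $\gamma_j=(h_j,v_j)$, with $v_j=0$ at the corners. Then (b) holds. So does (a), with $\vartheta_j$ equal to $l_1+l_3$, $-(l_2-l_1)/h(0)$ and $l_2+l_3$ at the three corners, and zero elsewhere.

Next to a corner, (c) prescribes $\|v_j\|$, and this value is $|h_j|/\sqrt r+o(1)$. At the remaining points set $\|v_j\|=\max\{|h_j|,1/5\}/\sqrt r$. For two consecutive points that are not corners, (c) prescribes the cosine of the angle between $v_{j-1}$ and $v_j$ as
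$$\frac{2r-h_j^2/\|v_j\|^2}{1+2r}+o(1).$$
For large $N$ this lies in $(0,1)$, so the $v_j$ can be chosen successively on each of the three arcs. Rotate those on the second arc so that the two neighbours of the middle corner have orthogonal $v_j$.

**Proof of (d).** The derivatives of $\Phi_j$ and $\Phi_{j+1}$ with respect to $\gamma_j$ are $2r\gamma_j-(1+2r)\gamma_{j\mp1}$. By (c) they are nonzero. They are linearly independent at $j=2$ in the first case, and at the middle corner in the second. In a linear relation among the differentials of the $\Phi_j$, two consecutive coefficients therefore vanish, and then all of them do.

It remains to vary the last two components with the $\Phi_j$ fixed. The $\gamma_j$ span $Z$, so varying the $\vartheta_j$ controls $\sum\vartheta_j\gamma_j$. To change $\sum\vartheta_j$ alone in the first case, replace $(\gamma_1,\vartheta_1)$ by $(t\gamma_1,\vartheta_1/t)$. In the second case, increase $\vartheta_j$ equally at the corners $\pm1$. □

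We now work in $E\oplus Z$, where $E$ is a Hilbert space. A bar denotes projection onto $E$. Put
$$K_0=2+16(1+r)\max_j\|\gamma_j\|,$$
and fix $\Lambda\ge1$ and $K_1\ge K_0$. Let $e,w\in E$ be orthogonal, with $\|e\|=1$ and $\|w\|\le\Lambda$. The number $\varepsilon>0$ will be small in terms of $\Lambda$ and $K_1$. Implied constants may depend on $\Lambda$ and $K_1$, but not on $\varepsilon$.

**Lemma 5** *There are constants $\lambda\in[1-\chi,1)$ and $\eta>0$ with the following property. For small $\varepsilon$, put $\omega=1-\eta\varepsilon^3$ and $g_0=-e+\gamma_0/\varepsilon$. There is a vector $U=(1+\varepsilon^3\phi_0)e+\varepsilon^2\pi_0$, with $\phi_0\in\mathbb R$ and $\pi_0\in Z$ bounded, such that:*

(a) *The state $(g_0,U+w)$ begins a $p$-periodic sequence of states obeying (1), with*
$$g_j=-e+(\gamma_j+O(\varepsilon))/\varepsilon,\qquad V_j=e+w+\varepsilon^2(z_{j+1}-z_j)+O(\varepsilon^3).$$
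*The steps (5) of one period add up to a positive multiple of $e+w$.*

(b) *For each $w'\in\mathbb Rw$, there are $p$ transitions obeying (1) from $(g_0,U+w')$ to $(\lambda^pg_0,\omega U+w')$, with*
$$g_j=\lambda^j(-e+\gamma_j'/\varepsilon),\qquad\|\gamma'_j-\gamma_j\|\le\|\gamma_j\|/2,\qquad V_j=e+w'+O(\varepsilon^2).$$

*In both cases $\bar g_j$ is exactly the stated multiple of $e$, and $\bar V_j$ differs from $e+w$, respectively $e+w'$, by $O(\varepsilon^3)e$.*

*Proof:* Treat $\gamma_1,\dots,\gamma_{p-1}$ and $\vartheta_1,\dots,\vartheta_p$ as unknowns near the data of Lemma 4. Set
$$g_j=\lambda^j(-e+\gamma_j/\varepsilon),\qquad V_j=(1+\varepsilon^3\phi_j)e+w'+\varepsilon^2\pi_j,$$
where $\phi_j=\phi_{j-1}+\vartheta_j$ and $\pi_j=\pi_{j-1}-\vartheta_j\gamma_j$. Then $V_j-V_{j-1}\in\mathbb Rg_j$, and
$$g_i\cdot V_j=-\lambda^i(1+\varepsilon^3\phi_j-\varepsilon\gamma_i\cdot\pi_j).$$
We impose the $p$ equations (4), multiplied by $\varepsilon^2$, together with
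$$\sum\vartheta_j\gamma_j=\eta\varepsilon^3\pi_0,\qquad\sum\vartheta_j=-\eta(1+\varepsilon^3\phi_0).$$
The last two equations say that $V_p=\omega U+w'$.

This system does not involve $w'$, and it is smooth at $\varepsilon=0$. At $(\varepsilon,\lambda,\eta)=(0,1,0)$ it states that the map in Lemma 4(d) vanishes, whatever $\phi_0$ and $\pi_0$ are. Let $\pi_0^*=z_1-z_0$, and choose $\phi_0^*$ so that the unperturbed $\phi_j$ have sum zero over a period. The implicit function theorem gives a solution depending smoothly on $(\varepsilon,\lambda,\eta,\phi_0,\pi_0)$ near $(0,1,0,\phi_0^*,\pi_0^*)$. It equals the original data when $(\varepsilon,\lambda,\eta)=(0,1,0)$.

For (a), take $\lambda=1$, $\eta=0$ and $w'=w$. We need
$$\sum_{j=0}^{p-1}\frac{-g_j\cdot V_j}{\|V_j\|^2}\,(\phi_j,\pi_j)=0.$$
At $\varepsilon=0$ the left side is $p(\phi_0-\phi_0^*,\pi_0-\pi_0^*)/(1+\|w\|^2)$. So there is a solution $(\phi_0^*,\pi_0^*)+O(\varepsilon)$, uniformly for $\|w\|\le\Lambda$.

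For (b), keep this $(\phi_0,\pi_0)$, and fix $\lambda<1$ and $\eta>0$ sufficiently close to $1$ and $0$. □

### Stages

A *stage* is a finite run that starts in the steepest descent direction and then travels any desired distance along $e+w$. It depends on $K\in[K_0,K_1]$ and on integers $J\ge0$ and $M\ge1$. Put $N=(J+M)p$ and $V=U+\omega^Jw$.

Starting from $(g_0,V)$, apply Lemma 5(b) $J$ times, rescaling after each application. This defines the states $0\le k<Jp$ and leads to $(\lambda^{Jp}g_0,U+w)$. Then perform $M$ periods of Lemma 5(a), with the gradients multiplied by $\lambda^{Jp}$. We call these states, $Jp\le k<N$, the *cruise*.

Two *launch* states come first. Let $\nu$ be the unit vector along the component of $\gamma_0$ orthogonal to $V$, and put
$$g_{-2}=-\frac K{\|V\|^2}\Big(V-\frac\varepsilon t\nu\Big),\qquad g_{-1}=-K\Big(\frac V{\|V\|^2}+\frac t\varepsilon\nu\Big).$$
These vectors are orthogonal, both have inner product $-K$ with $V$, and their span contains $V$. Hence, if $d_{-2}=-g_{-2}$, rule (1) gives $d_{-1}=\|g_{-1}\|^2V/K$.

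We choose $t$ so that (4) takes $(g_{-1},V)$ to $(g_0,V)$. After multiplication by $\varepsilon^2$, that equation reduces at $\varepsilon=0$ to
$$1+Kt+r(1+Kt)^2/K=K.$$
It has a simple root in $[1/(2+2r),1]$. So for small $\varepsilon$ a nearby solution $t$ exists and is continuous in $K$. Note that
$$\bar g_{-2},\ \bar g_{-1}=-K(1+O(\varepsilon))\,\bar V/\|\bar V\|^2,\qquad\bar V=(1+O(\varepsilon^3))e+\omega^Jw,\tag{7}$$
where the factors $1+O(\varepsilon)$ are scalars.

For $k\ge-1$, the ratio $\|d_k\|/\|g_k\|$ is at least a constant times $1/\varepsilon$. Thus (5) defines all the points $x_{-2},\dots,x_N$ once $x_{-2}$ is given. Put
$$T_k=e\cdot s_k,\qquad\lambda_{-2}=\lambda_{-1}=K,\qquad\lambda_k=\lambda^{\min\{k,Jp\}}\quad(k\ge0).$$
Let $\lambda_k'=\lambda_k$ for $Jp\le k<N-1$, and $\lambda_k'=\sqrt\lambda\,\lambda_k$ otherwise. Define $f^0_{k+1}=f^0_k-\lambda_k'T_k$, with $f^0_{-2}$ arbitrary, and
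$$f_k=f_k^0+\frac{\varepsilon\tau_*\lambda_k^2}{1+\|w\|^2}\,\psi_k\quad\text{in the cruise},\qquad f_k=f_k^0\quad\text{otherwise}.$$
The endpoint $x_N$ has a value but no gradient yet.

**Lemma 6** *For every sufficiently small $\varepsilon$ there is $c_0>0$, independent of $E,e,w,K,J,M$, with the following properties. Every step of the stage satisfies (6). For $i,j<N$, either $g_i=g_j$ and $D_{ij}=0$, or*
$$D_{ij}\ge c_0(\|g_i\|^2+\|g_j\|^2).$$
*Moreover, $D_{Nj}\ge c_0\|g_j\|^2$ and $f_j-f_{j+1}\ge c_0\|g_j\|^2$ for $j<N$.*

*Proof:* In this proof, $c'$ denotes positive constants independent of $\varepsilon,J,M$. We have
$$c'\lambda_k\le T_k\le\lambda_k/c',\qquad\|g_k\|=O(\lambda_k/\varepsilon),\qquad-g_k\cdot s_k=(1+O(\varepsilon))\lambda_kT_k.$$
For $h\ge-1$, the $Z$-displacement from $x_h$ to any later point is $O(\varepsilon^2\lambda_h)$. This is because the steps decrease geometrically before the cruise, and the $Z$-coordinate is periodic during it. We distinguish four cases.

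*Both indices are in the cruise.* If $i\equiv j\pmod p$, then $g_i=g_j$ and $D_{ij}=0$. Otherwise Lemmas 4(b) and 5(a) give
$$D_{ij}=\frac{\varepsilon\tau_*\lambda_j^2}{1+\|w\|^2}\big(\psi_i-\psi_j-\gamma_j\cdot(z_i-z_j)+O(\varepsilon)\big)\ge c'\varepsilon\lambda_j^2.$$

*The remaining pairs with $j\ge0$, $i\ge-1$ and $i\ne j$.* Let $h=\min\{i,j\}$. Up to an error $O(\varepsilon\lambda_h^2)$, the number $D_{ij}$ equals
$$\sum_{k=j}^{i-1}(\lambda_j-\lambda'_k)T_k\quad(i>j),\qquad\sum_{k=i}^{j-1}(\lambda'_k-\lambda_j)T_k\quad(i<j).$$
All terms are nonnegative. If $h<Jp$, the term $k=h$ is at least $c'\lambda_h^2$. Otherwise $i=N$, and the same holds for the term $k=N-1$. So $D_{ij}\ge c'\lambda_h^2$.

*The pairs with $j<0$ and $i>j$.* Each $\bar s_k$ is $T_k(e+t_kw)$ with $t_k\ge(1-O(\varepsilon))\omega^J$. By (7), $-\bar g_j\cdot s_k\ge(1-O(\varepsilon))KT_k$, whereas $\lambda_k'\le\sqrt\lambda K$. The $Z$-components contribute $O(\varepsilon)$ in total. Hence $D_{ij}\ge c'$.

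*The pairs with $i=-2$ and $j>i$.* Here
$$D_{-2,j}=D_{-1,j}+f_{-2}-f_{-1}+g_j\cdot s_{-2}.$$
The last term vanishes for $j=-1$. The $Z$-component of $s_{-2}$ has norm $(\varepsilon/t+O(\varepsilon^2))T_{-2}$. For $j\ge0$, the choice of $K_0$ therefore gives $g_j\cdot s_{-2}\ge-KT_{-2}/2$. Since $f_{-2}-f_{-1}=\sqrt\lambda KT_{-2}$ and $\sqrt\lambda>0.7$, we obtain $D_{-2,j}\ge c'$.

Finally,
$$f_k-f_{k+1}=(\lambda_k'/\lambda_k+O(\varepsilon))|g_k\cdot s_k|,\qquad\lambda_k'/\lambda_k\ge\sqrt\lambda>1-\chi.$$
Together with the four cases, this proves (6). Fixing $\varepsilon$ now gives $c_0$. □

### Arbitrarily slow polynomial convergence

**Theorem 2** *Let $r\ge0$ and $q>0$. There are a function $f$ on $\ell^2$, satisfying Assumption 1 for some $L$, a point $x_0$ and a constant $C>0$ such that Algorithm 1 satisfies*
$$\|x_k\|\to\infty\qquad\text{and}\qquad\Delta_k\ge Ck^{-q}\quad\text{for all }k\ge1.$$

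*Proof:* Choose $\mu\in(0,1)$ with $\log(1/\mu)/\log(4/\mu)\le q$, and choose $B\ge\max\{K_0+1,100/(1-\mu)\}$. Let $E$ have an orthonormal basis $u_0,u_1,\dots$. Let $H=E\oplus Z_0\oplus Z_1\oplus\cdots$, where the $Z_i$ are copies of $Z$. Define
$$\xi_i(x)=2^{-i}u_i\cdot x,\qquad W_i=2^{i+2}u_{i+2}-2^iu_i,\qquad m_i=\varepsilon\mu^i.$$
Let $G_i$ be the gradient of the linear function $m_i[B(\xi_i+\xi_{i+1}+\xi_{i+2})-\xi_{i+2}]$. Then $G_i\cdot W_i=-m_i$, and the angle between $-G_i$ and $W_i$ is independent of $i$ and $\varepsilon$. This fixes $\Lambda$. We take $K_1=B/\mu+1$.

**Construction.** Start at $x_0=u_0+2u_1$ and concatenate stages $i=0,1,\dots$. Stage $i$ uses $Z_i$, has $J=0$, and is scaled by $\|G_i\|$. Its vector $e$ is $-G_i/\|G_i\|$, and $e+w$ is a positive multiple of $W_i$.

For a step in stage $i$, put $t_k=-G_i\cdot s_k/m_i$. Then $t_k$ is comparable to $m_i4^{-i}$, and in particular $t_k=O(\varepsilon)$. Choose the number of periods so that $\sum t_k=1+O(\varepsilon)$ over the stage.

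The projection $\bar s_k$ is $t_kW_i$, up to errors $O(\varepsilon t_k)$ in the coordinates $\xi_i,\xi_{i+1},\xi_{i+2}$ only. Hence stage $i$ starts at $(\xi_i,\xi_{i+1},\xi_{i+2})=(1,1,0)+O(\varepsilon)$. Also
$$f_k-f_{k+1}=(\lambda'_k+O(\varepsilon))t_km_i,$$
so the total decrease in stage $i$ is $(1+O(\varepsilon))m_i$. By (7), the $E$-component of a launch gradient is $-Km_iW_i/\|W_i\|^2$, up to a relative error $O(\varepsilon)$ in the same three coordinates.

Each stage must begin with the steepest descent direction. Let $(g,V)$ be the last state of stage $i$, and $g'$ the first gradient of stage $i+1$. We have $W_i\cdot W_{i+1}=0$ and $Z_i\perp Z_{i+1}$. So (7) and the last assertion of Lemma 5 give $g'\cdot V/(g\cdot V)=O(\varepsilon^3)$. The left side of (4), multiplied by $\|W_{i+1}\|^2/m_i^2$, is therefore
$$K^2\mu^2-K\mu B+O(\varepsilon).$$
By continuity it vanishes at some $K=B/\mu+O(\varepsilon)$. By similarity the same $K$ works for every $i$. Then $\beta=0$ at each junction, as required.

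Let $f_\infty=\lim f_k$, and add the datum $(x_\infty,g_\infty,f_\infty)=(0,0,f_\infty)$.

**Interpolation.** Fix $j$ in stage $i$, and let $x_-$ and $x_+$ be the start and the end of that stage. For a step $l$ in stage $h$, the quantity $\bar g_j\cdot s_l/(t_lm_i)$ is zero if $|h-i|>2$. Otherwise it is given, up to $O(\varepsilon)$, by the following table.

| $h-i$ | $-2$ | $-1$ | $0$ | $1$ | $2$ |
|---|---|---|---|---|---|
| $j$ in the cruise | $B$ | $B$ | $-1$ | $-B$ | $1-B$ |
| $j$ in the launch | $K/17$ | $0$ | $-K$ | $0$ | $16K/17$ |

The $Z_i$-component of $g_j$ is orthogonal to all steps outside stage $i$. We use the identity
$$D_{kj}=D_{lj}+f_k-f_l-g_j\cdot(x_k-x_l)\tag{8}$$
and the bound $f_--f_\infty\le2m_i/(1-\mu)$.

- Suppose that $k$ precedes the stage. Every step $l$ before $x_-$ has $g_j\cdot s_l\ge-(f_l-f_{l+1})/2$. So (8), based at $x_-$, gives $D_{kj}\ge(f_k-f_{k+1})/2$.
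- Suppose that $k$ follows the stage and $j$ is in the cruise. Each step $l$ of stage $i+1$ has $-g_j\cdot s_l\ge f_l-f_{l+1}$, because $\sqrt\lambda K\mu=\sqrt\lambda B+O(\varepsilon)$. Beyond that stage, $-g_j\cdot(x_k-x_+)\ge(B-O(\varepsilon))m_i\ge f_+-f_\infty$. In both cases $D_{kj}\ge D_{+j}$.
- Suppose that $k$ follows the stage and $j$ is in the launch. Then $-g_j\cdot(x_k-x_-)\ge(K/17-O(\varepsilon))m_i$. This includes the $Z_i$-contribution, which is $O(\|G_i\|^2)=O(\varepsilon m_i)$. Hence $D_{kj}\ge m_i$.
- For $k=\infty$, note that $g_j\cdot x_-/m_i$ equals $2B$ or $K/17$, up to $O(\varepsilon)$. Hence $D_{\infty j}\ge m_i$. Also $D_{j\infty}\ge f_j-f_{j+1}$.

Now fix $\varepsilon$. All gradients of stage $i$ have norms comparable to $m_i2^{-i}$, uniformly in $i$. These four estimates and Lemma 6 therefore verify the hypothesis of Lemma 3 for some finite $L$. The interpolant is minimized at $0$, and Algorithm 1 generates the prescribed iterates.

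**Rate.** Stage $i$ has a number of steps comparable to $(4/\mu)^i$. Throughout it, $\Delta_k\ge m_{i+1}/2$ and $\|x_k\|\ge2^i$. The claims follow from the choice of $\mu$. □

**Remark 1** The first $k$ iterates, their gradients and the minimizer $0$ lie in a subspace of dimension $O(\log k)$. Restricting $f$ to it gives the same lower bound at iteration $k$ in that dimension, with the same $L$ and $\|x_0\|$.

### Following a prescribed polygon

**Theorem 3** *Let $r\ge0$ and $\Lambda\ge1$. There is $L$, depending only on $\Lambda$ and the parameters of Algorithm 1, with the following property. Let $X_0,\dots,X_N\in\mathbb R^m$ be distinct, and let $e_0,\dots,e_{N-1}$ be unit vectors such that*
$$\|X_{i+1}-X_i\|\le\Lambda\,e_i\cdot(X_{i+1}-X_i),\qquad e_i\cdot(X_j-X_{i+1})>0\quad(j>i+1).\tag{9}$$
*For every $\delta>0$ there is a function on $\mathbb R^m\oplus\mathbb R^4$, satisfying Assumption 1 with this $L$, on which Algorithm 1 started at $X_0$ does the following. It stays within $\delta$ of the polygon, passes within $\delta$ of the vertices in order, and stops at a minimizer within $\delta$ of $X_N$. Moreover,*
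$$k\Delta_k\ge\sigma\|X_N-X_{N-1}\|^2/9\quad\text{for some }k.$$

*Proof:* Take $E=\mathbb R^m$, $Z\subset\mathbb R^4$ and $K=K_1=K_0$, and fix $\varepsilon$ as in Lemma 6. For the $i$th edge use a stage with $e=e_i$ and with $e+w$ a positive multiple of $X_{i+1}-X_i$.

By (7), the directions of the projected launch gradients tend to $-e_i$ as $J\to\infty$. By (9), we can fix $J$ so that every gradient of stage $i$ satisfies
$$g_j\cdot(X_l-X_{i+1})\le0\quad(l\ge i+1),\qquad g_{-2}\cdot(X_l-X_i)\le0\quad(l\ge i).\tag{10}$$
If the stage is scaled by $a$, choose $M$ so that its displacement is $X_{i+1}-X_i+O(a)$. In this proof, implied constants may depend on the polygon, $J$ and $\varepsilon$, but not on the scales.

Between consecutive stages we insert a *link* of two steps. Both points of the link have the same gradient $h$, a small positive multiple of the first gradient of the next stage. We call $\|h\|$ its scale.

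The first step uses the direction $d$ produced by (1), and the first trial step with $\sigma\alpha\|d\|^2\le\|h\|^2$. It lowers the value by $\alpha\|h\|^2$. Step 3 selects this step, and its length is at most $\tau\|h\|$. At the second point $y=0$, so the direction is $-h$. We take the step $-\alpha_*h$ and lower the value by $(1-\chi)\alpha_*\|h\|^2$. The next gradient is parallel to $h$, so (1) starts the next stage in its steepest descent direction.

Call the stages and links *pieces*, and give the final endpoint gradient zero. Decrease $c_0$, if necessary, so that $c_0\le\chi\alpha_*$. Within a piece, the alternative of Lemma 6 holds. If $j$ belongs to a piece with endpoint $(x_+,f_+)$, then
$$D_{+j}\ge c_0\|g_j\|^2,\qquad f_j-f_+\ge c_0\|g_j\|^2.$$

Choose the scales successively, each much smaller than the square of the previous one. Let $j$ lie in a piece of scale $a$. Let $k$ lie in a later piece or be the final point, and let $a'$ be the next scale, with $a'=0$ after the last piece. Then $\|g_k\|=O(a')$ and $f_+-f_k=O(a')$.

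Up to $O(a')$, the vector $x_k-x_+$ points from the current vertex to a later point of the polygon. So (10) gives $g_j\cdot(x_k-x_+)\le O(a')$. By (8) and the definition of $D_{jk}$,
$$D_{kj},\ D_{jk}\ge c_0\|g_j\|^2-O(a').$$
Since $\|g_j\|$ is comparable to $a$, we can choose $a'$ so that both are at least $c_0\|g_j-g_k\|^2/8$. Lemma 3 applies with $L=4/c_0$, which does not depend on the polygon. Small scales give the required approximation.

Finally, let $k$ be an index halfway through the last stage. At most $k$ steps remain, and for small scales their total length is at least $\|X_N-X_{N-1}\|/3$. The last assertion follows from (2) and the Cauchy–Schwarz inequality. □

### The constant in finite dimension

It remains to find a polygon satisfying (9) that travels very far before it returns to the origin. The next lemma is the main step. Each added dimension roughly squares the quantity $\Gamma$.

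**Lemma 7** *Let $u_1$ be the first coordinate vector of $\mathbb R^m$. There are points $P_0=0,P_1,\dots,P_N=u_1$ and vectors $\nu_1,\dots,\nu_N$, with $\nu_j\cdot u_1=1$ and $\ell_j:=\nu_j\cdot(P_j-P_{j-1})>0$, such that*
$$\nu_j\cdot P_i\le\nu_j\cdot P_{j-1}\quad(i<j),\qquad\nu_j\cdot P_i\le1\quad(\text{all }i,j).\tag{11}$$
*Moreover, $\|P_j\|\le2^m$, $\|\nu_j\|^2\le4/3$, $\|P_j-P_{j-1}\|\le(2^{13}+1)\ell_j$, and*
$$\Gamma:=\sum\ell_j\ge4^{m-3}\,2^{2^{m+1}}.$$

*Proof:* For $m=1$, take $N=1$ and $\nu_1=u_1$. Given the data in $\mathbb R^m$, put $U=4^{3-m}\Gamma$ and $M=\lceil16U\rceil$. Inductively $U\ge16$, so $M\le32U$. On $\mathbb R^m\times\mathbb R$ define
$$\Pi_i(x,t)=x+(2it-i^2)u_1,\qquad i=0,\dots,M.$$

A *copy* with frame $i$ and base $h$, running from $t'$ to $t''$, consists of the points $(x_j,t_j)$ determined by
$$t_j=t'+(t''-t')(\ell_1+\dots+\ell_j)/\Gamma,\qquad\Pi_i(x_j,t_j)=hu_1+P_j.$$
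Its $j$th step is assigned the vector $(\nu_j,2i)$. This vector has inner product $\ell_j$ with the step. By (11), every point $(x,t)$ of the copy satisfies
$$\nu_l\cdot\Pi_{i'}(x,t)\le h+1+(t-i)^2-(t-i')^2\qquad\text{for all }l,i'.\tag{12}$$

We concatenate copies in sweeps $s=0,\dots,2M^2-1$. Sweep $s$ begins with $M$ copies of base $2s-1$, each changing $t$ by one and having its final value of $t$ as frame. They run from $0$ to $M$ if $s$ is even, and back if $s$ is odd. The sweep ends with two copies with constant $t$, frame $t$, and bases $2s$ and $2s+1$. After the last sweep, add $M^2$ copies with $t=0$, frame $0$, and bases $4M^2,\dots,5M^2-1$. Consecutive copies join, and the path runs from $(0,0)$ to $(5M^2u_1,0)$.

For the first condition in (11), it suffices that (12) be at most the base of every later copy with frame $i'$. For a moving copy in sweep $s$, the bound (12) is at most:

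- $2s-1$ for later moving frames of that sweep, since $|t-i'|\ge|t-i|+1$;
- $2s$ for the final frame of that sweep;
- $2s+1$ for every frame.

For a copy with constant $t$ and base $h$, the bound is $h+1$ in its own frame and at most $h$ in the others. Later copies in its frame have base at least $h+1$, and all later copies have base at least $h$. This proves the first condition.

At the endpoint, $\nu_l\cdot\Pi_{i'}=5M^2-i'^2\ge4M^2$. By (12), no other point has a larger value. This gives the second condition after normalization.

Now divide all points by $5M^2$. Multiply their last coordinate by $2^{m+1}M$, and divide the last coordinate of the assigned vectors by the same number. The bound for $\|\nu_j\|^2$ increases by at most $4^{-m}$. The bound for the ratio of step length to $\ell_j$ increases by at most $2^{m+2}M/\Gamma\le2^{13-m}$. These increases sum to at most $1/3$ and $2^{13}$, respectively. The new points have norm at most $(3\cdot2^m+7)/5\le2^{m+1}$.

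There are at least $2M^3$ copies, so the new sum $\Gamma'$ is at least $2M\Gamma/5\ge4U\Gamma$. Hence $U'=4^{2-m}\Gamma'\ge U^2$, which completes the induction. □

Let $C_n(L)$ be the supremum of $k\Delta_k/R^2$ for Algorithm 1. It is taken over all $k$, all functions on $\mathbb R^n$ satisfying Assumption 1, and all starting points that are not minimizers.

**Theorem 4** *Let $r\ge0$. There are $L_0$ and $n_0$, depending only on the parameters of Algorithm 1, such that for $L\ge L_0$ and $n\ge n_0$,*
$$\exp\big(2^{2^{n-7}}\big)\le C_n(L)\le\frac1{cb}\exp\big(4(32n^{5/2}/c)^{2^{n-1}}\big).$$
*In particular, $\log_2\log_2\ln C_n(L)=n+O(\log\log n)$ for every fixed $L\ge L_0$.*

*Proof:* The upper bound is Theorem 1(ii). For the lower bound, apply Lemma 7 with $m=n-6$. By (11), $0\le\nu_j\cdot P_{j-1}\le1$ and $\ell_j\le1$. Put $\varrho_N=1$ and $\varrho_{j-1}=\varrho_j(1+2^{-m-1}\ell_j)$. In $\mathbb R^{m+2}$ define
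$$Y_j=\Big(\varrho_jP_j,\ \varrho_j,\ \frac{j+1}{N+1}\Big),\qquad\hat e_j=(-\nu_j,\ \nu_j\cdot P_{j-1},\ -1).$$
Consider the polygon $Y_N,Y_{N-1},\dots,Y_0,0$. We have $\|\hat e_j\|\le2$ and
$$\hat e_j\cdot(Y_{j-1}-Y_j)=\varrho_j\ell_j+\frac1{N+1},\qquad\|Y_{j-1}-Y_j\|\le(2^{13}+2)\varrho_j\ell_j+\frac1{N+1}.$$
By (11), $\hat e_j\cdot(Y-Y_{j-1})>0$ for every vertex $Y$ after $Y_{j-1}$, including $0$. Normalize the $\hat e_j$, and use $-Y_0/\|Y_0\|$ on the last edge. Then (9) holds with $\Lambda=2^{15}$.

The first vertex has norm $\sqrt3$, while the last edge has length at least
$$\varrho_0\ge\exp(2^{-m-2}\Gamma)\ge\exp\big(2^{2^m}\big)$$
for large $m$. Apply Theorem 3 with $\delta=1$, and let $L_0$ be its constant for this $\Lambda$. It gives a function on $\mathbb R^n$ with $R\le3$ and $k\Delta_k\ge\sigma\varrho_0^2/9$ for some $k$. For large $n$ this proves the lower bound. □

## CONCLUSION

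The Gram–Schmidt PRP direction is always a sufficient descent direction, and its norm is comparable to that of the gradient. For $r\ge0$, these properties do not give it the guarantee of steepest descent on smooth convex functions. Its dimension-free exponent becomes arbitrarily small as $L$ grows. For large fixed $L$, the constant in its finite-dimensional $O(1/k)$ rate is triply exponential. The restart test of Proposition 1 prevents both effects.

Our lower bounds require $L$ to be large for the given line search parameters. They do not apply to the Huber experiments of [6], in which $L\tau$ is about one. We have not treated lower bounds for $r<0$, or determined the best dimension-free exponent for a given $L$.
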